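# Global Entropic Curvature via Needle Variances: An Exact Formula and Nearly Optimally Curved Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Caich and Abbahaddou define the entropic curvature $\kappa$ of a graph by requiring entropy to be $\kappa$-convex along *some* $W_1$-geodesic between any two measures, and then work with a local lower bound for it. We ask what $\kappa$ itself measures, and whether it conflicts with expansion as local curvatures do. We prove that (i) on every finite connected graph with any positive reference measure, $1/\kappa$ is exactly the largest variance of a Lipschitz function over an explicit family of exponentially tilted measures; (ii) $\kappa$ tensorizes, and every Cayley graph of $\mathbb F_2^k$ has $\kappa\ge c/k$ whatever its degree; and (iii) some bounded-degree expanders on $n$ vertices have $\kappa\ge c/(\log n\,(\log\log n)^3)$. No bounded-degree graph exceeds order $1/\log n$, while random regular graphs have order $1/\log^2 n$. Expansion is therefore compatible with nearly the largest global curvature that sparsity allows.

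## 1 Introduction

Sparse expanders are the standard obstruction to discrete Ricci curvature bounds. They cannot have non-negative Ollivier or Bakry–Émery curvature [17], and each of these conditions is now known to force polynomial growth at bounded degree [3, 10]. Motivated by graph neural networks, Caich and Abbahaddou [6] state a similar *expansion paradox* for a local quantity, the weak entropic curvature $\kappa_w$.

The object that $\kappa_w$ stands in for is a global curvature $\kappa$. Its definition involves an infimum over all pairs of measures and a supremum over the geodesics joining them, and $W_1$-geodesics are far from unique. Existing methods fix one geodesic and so give lower bounds. This leaves a basic question: *what is $\kappa$, and does the expansion paradox hold for it?*

We obtain the following results.

- **Variance Formula (Section 3):** $1/\kappa$ is the largest variance of a *needle* (Theorem 3.3). To our knowledge this is the first characterization of $\kappa$.
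- **Products and Cayley Graphs (Section 3):** $1/\kappa$ is subadditive under Cartesian products and additive under powers (Theorem 3.5). Cayley graphs of $\mathbb F_2^k$ satisfy a degree-free bound of optimal order (Theorem 3.6).
- **Typical Expanders (Section 4):** Random regular graphs have asymptotically the least curvature possible for their diameter (Theorem 4.1).
- **Curved Expanders (Section 4):** Other bounded-degree expanders come within a factor $O((\log\log n)^3)$ of the largest curvature of any bounded-degree graph (Theorem 4.2).

## 2 Background and Related Work

**Entropy along $W_1$-Geodesics.** Discrete versions of displacement convexity were developed by Ollivier and Villani [14], Gozlan, Roberto, Samson and Tetali [9], Hillion [11] and, following Léonard [13], by Samson [18]. Samson works along Schrödinger bridges at zero temperature. These are particular $W_1$-geodesics, so his estimates, including $4/k$ for the $k$-cube, bound $\kappa$ from below. Hillion studies products and abelian Cayley graphs along a related interpolation. The balanced flows of Appendix B are a static version of a condition he uses.

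**The Local Proxy.** For the counting measure and unit jump rates,
$$\kappa_w=-2\log\ \max_{z}\ \max_{\alpha}\sum_{w:\,d(z,w)=2}|M_{zw}|\prod_{u\in M_{zw}}\alpha(u)^{2/|M_{zw}|}.$$
Here $M_{zw}$ is the set of common neighbours of $z$ and $w$, and $\alpha$ is a probability vector on the neighbours of $z$. The inequality $\kappa\ge\kappa_w$ in [6] comes from Rapaport and Samson [15]. Our proofs do not use it.

**Variances and Needles.** The largest variance of a Lipschitz function under a fixed measure is the spread constant of Alon, Boppana and Spencer [2]. We borrow the word *needle* from localization in convex geometry, where exponential densities are also extremal [12]. The covariance condition in Definition 3.2 is the criterion for a weighted poset to be *rank compressed*, from the theory of Alekseev [1] and Engel [8]. Lemma A.1 adapts the optimality argument of that theory.

## 3 An Exact Formula for Entropic Curvature

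**Notations and Assumptions.** The graph $G=(V,E)$ is finite and connected, with $n\ge2$ vertices, distance $d$ and diameter $D$. It carries a reference measure $\mathsf m>0$, which is the counting measure unless specified. We write $\operatorname{Ent}(\mu)=\sum_x\mu(x)\log(\mu(x)/\mathsf m(x))$ and $\mu(f)=\sum_x\mu(x)f(x)$.

**Definition 3.1 (Entropic Curvature [6]).** $\kappa(G,\mathsf m)$ is the supremum of the constants $K$ such that any two probability measures $\mu_0,\mu_1$ are joined by a constant-speed $W_1$-geodesic $(\mu_t)$ satisfying
$$\operatorname{Ent}(\mu_t)\le(1-t)\operatorname{Ent}(\mu_0)+t\operatorname{Ent}(\mu_1)-\frac K2\,t(1-t)\,W_1(\mu_0,\mu_1)^2\qquad(0\le t\le1).\tag{1}$$

Let $f:V\to\mathbb R$ be 1-Lipschitz. An oriented edge $(x,y)$ is *tight* if $f(y)-f(x)=1$. A *cell* of $f$ is a connected component, with at least two vertices, of the graph formed by the tight edges with orientations ignored. On a cell, $f$ takes at most $D+1$ values. If $f(y)-f(x)=d(x,y)>0$, every shortest path from $x$ to $y$ is tight and so lies in one cell.

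**Definition 3.2 (Needle).** Let $A$ be a cell of $f$, let $\lambda\in\mathbb R$, and let $\mu$ be the probability measure proportional to $\mathsf m\,e^{\lambda f}\mathbf 1_A$. The triple $(f,A,\lambda)$ is a *needle* if $\operatorname{Cov}_\mu(f,h)\ge0$ for every $h:A\to\mathbb R$ that is non-decreasing along tight edges. Its *variance* is $\operatorname{Var}_\mu(f)$. Let $v^*(G,\mathsf m)$ be the supremum of these variances.

For example, every edge gives a needle of variance $1/4$. Let $f$ equal $0$ and $1$ at its ends and $1/2$ elsewhere, and choose $\lambda$ to equalize the two masses.

**Theorem 3.3 (Variance Formula).** *For every $(G,\mathsf m)$,*
$$\kappa(G,\mathsf m)=\frac1{v^*(G,\mathsf m)}.$$

*Proof.* See Appendix A.

The reason is that the choice of midpoint between two nearby measures usually lowers the entropy to first order, which beats any quadratic requirement. This gain disappears only when the density is an exponential of the Kantorovich potential on each cell. What remains at second order is a variance.

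Up to additive constants there are finitely many pairs $(A,f|_A)$, and the needle condition need only be tested on indicator functions. Computing $\kappa$ thus reduces to finitely many optimizations in the single variable $\lambda$.

**Corollary 3.4 (Range of $\kappa$).** *For any reference measure, $4/D^2\le\kappa\le4$. For the counting measure on a graph of maximum degree $\Delta$,*
$$\kappa\le\frac{8\log n}{D^2}\le\frac{8\log^2(\Delta+1)}{\log n}.$$

*Proof.* A function with range at most $D$ has variance at most $D^2/4$, and $v^*\ge1/4$. For the second claim, apply (1) at $t=1/2$ to Dirac masses at distance $D$, and use $\operatorname{Ent}\ge-\log n$ and $n\le(\Delta+1)^D$. ∎

These elementary bounds set the scale for what follows.

**Theorem 3.5 (Tensorization).** *For Cartesian products with product reference measures,*
$$\frac1{\kappa(G_1\square G_2)}\le\frac1{\kappa(G_1)}+\frac1{\kappa(G_2)},\qquad\kappa(G^{\square k})=\frac{\kappa(G)}k.$$

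*Proof.* See Appendix B.

In particular, every Hamming graph $K_q^{\square k}$ has curvature exactly $4/k$. Adding generators to the cube changes its geodesics and can make $\kappa_w$ very small. The next result shows that it lowers $\kappa$ by at most a constant factor.

**Theorem 3.6 (Degree-Free Bound).** *Every connected Cayley graph of $\mathbb F_2^k$ has $\kappa\ge2^{-12}/k$.*

*Proof.* See Appendix C.

The cube shows that the order is optimal. For comparison, take $k^2$ random generators. With high probability all pairwise sums are distinct and are not generators, so $\kappa_w=-2\log(1-k^{-2})\sim2/k^2$. The diameter bound gives only $O(\log^2k/k^2)$.

## 4 Expansion and Global Curvature

By Corollary 3.4, $\kappa$ is always positive, and it tends to zero along every growing bounded-degree family. An expansion paradox for $\kappa$ must therefore concern the rate of decay. Expanders have diameter $O(\log n)$, so their curvature lies between the orders $1/\log^2n$ and $1/\log n$. Typical expanders lie at the bottom of this range.

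**Theorem 4.1 (Random Regular Graphs).** *Fix $\Delta\ge3$. With high probability, a uniformly random $\Delta$-regular graph on $n$ vertices satisfies*
$$\kappa=\frac{4+o(1)}{D^2}=\frac{4+o(1)}{(\log_{\Delta-1}n)^2}.$$

*Proof.* See Appendix D.

This behaviour is not forced by expansion. Let $\lambda_2$ denote the second eigenvalue of the lazy simple random walk.

**Theorem 4.2 (Curved Sparse Expanders).** *There are absolute constants $c>0$ and $\rho<1$, and graphs with arbitrarily many vertices $n$, that have maximum degree at most $10^5$, satisfy $\lambda_2\le\rho$, and have*
$$\kappa\ge\frac{c}{\log n\,(\log\log n)^3}.$$

*Proof.* See Appendix E.

The largest curvature available at bounded degree is therefore $(\log n)^{-1+o(1)}$, whether or not expansion is required. The construction sends random walks and shortest paths through different parts of the graph. One part provides the expansion. Long shortest paths run through another, a bounded-degree model of a Cayley graph to which Theorem 3.6 applies.

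These graphs are negatively curved in the local sense, so there is no conflict with [17] or with the paradox for $\kappa_w$ in [6].

## 5 Conclusion

The global entropic curvature of a graph is the reciprocal of a variance, maximized over cells and exponential tilts. This description gives exact values, tensorization, and lower bounds well beyond the local proxy. It also shows that the tension between curvature and expansion almost vanishes for $\kappa$, up to a factor $(\log\log n)^3$ that we have not removed.

## A Proof of Theorem 3.3

A *flow* is a non-negative function $J$ on oriented edges. Put $|J|=\sum_eJ(e)$ and $\partial J=\sum_eJ(e)\,\partial e$, where $\partial(x,y)=\delta_y-\delta_x$. For a signed measure $\sigma$ of total mass zero, Kantorovich duality gives a norm
$$\|\sigma\|=\max_{f\ 1\text{-Lipschitz}}\sigma(f)=\min\{|J|:\partial J=\sigma\},$$
with $W_1(\mu,\nu)=\|\nu-\mu\|$. We have $\partial J(f)\le|J|$, with equality exactly when $J$ is carried by tight edges. Write $\chi^2_\mu(\sigma)=\sum_x\sigma(x)^2/\mu(x)$, with $0/0=0$.

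By Farkas' lemma, $(f,A,\lambda)$ is a needle if and only if $\sigma=(f-\mu(f))\mu$ equals $\partial J$ for some flow $J$ on the tight edges of $A$. If its variance is $v$, then
$$\|\sigma\|=|J|=\sigma(f)=\chi^2_\mu(\sigma)=v.\tag{2}$$

### A.1 The Upper Bound

Take a needle and put $\mu_\pm=\mu\pm\varepsilon\sigma$ for small $\varepsilon>0$. By (2), these probability measures are at distance $2\varepsilon v$.

Let $\nu$ be any midpoint. Since $(\mu_+-\mu_-)(f)=2\varepsilon v$, we must have $(\nu-\mu_-)(f)=\varepsilon v=\|\nu-\mu_-\|$. Hence $\nu(f)=\mu(f)$. Also, an optimal flow from $\mu_-$ to $\nu$ is tight, so $\nu(A)=1$.

For probability measures on $A$, the difference $\operatorname{Ent}(\cdot)-\mathrm{KL}(\cdot\,\|\,\mu)$ is an affine function of the mean of $f$. Since $\mathrm{KL}(\nu\|\mu)\ge0$, inequality (1) at $t=1/2$ gives
$$\frac K8(2\varepsilon v)^2\le\frac{\mathrm{KL}(\mu_-\|\mu)+\mathrm{KL}(\mu_+\|\mu)}2=\frac{\varepsilon^2v}2+O(\varepsilon^3).$$
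Thus $K\le1/v$, and $\kappa\le1/v^*$.

### A.2 The Lower Bound

**Lemma A.1.** *Let $U$ be a union of cells of $f$. Let $\mu$ be a measure whose restriction to each of these cells is a positive multiple of $\mathsf m e^{\lambda f}$. Every flow $J$ on the tight edges in $U$ satisfies*
$$|J|^2\le v^*\,\mu(U)\,\chi^2_\mu(\partial J).$$

*Proof.* We may assume that $J$ minimizes $\chi^2_\mu(\partial J)$ among such flows with $|J|=1$. The minimum $q$ is positive because $\partial J(f)=1$. Put $g=\partial J/(q\mu)$ on $U$. Perturbing $J$ towards a single edge shows that $g(y)-g(x)\ge1$ on every tight edge $(x,y)$ in $U$. Since $\partial J(g)=1$, equality holds on the support of $J$.

Let $f'=f+\delta(f-g)\mathbf 1_U$ with $\delta>0$ small. Edges on which $f$ changes by less than $1$ keep this property. So $f'$ is 1-Lipschitz, and its tight edges in $U$ are the tight edges of $f$ along which $g$ increases by exactly $1$. These edges carry $J$.

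Let $A\subseteq U$ be a cell of $f'$, and let $\mu_A$ be the normalized restriction of $\mu$. On $A$ the functions $f,f',g$ differ by constants. Moreover $qg\mu|_A=\partial(J|_A)$ has total mass zero, so $g=f'-\mu_A(f')$ on $A$. Therefore $(f',A,\lambda)$ is a needle. Since $g$ vanishes off these cells,
$$1=\partial J(g)=q\sum_A\mu(A)\operatorname{Var}_{\mu_A}(f')\le q\,v^*\mu(U).\qquad∎$$

**Lemma A.2.** *Let $0<K<1/v^*$. There is $\varepsilon_0>0$ such that any $\mu_-,\mu_+$ at distance $W\le\varepsilon_0$ have a midpoint $\nu$ with*
$$\operatorname{Ent}(\nu)\le\tfrac12\operatorname{Ent}(\mu_-)+\tfrac12\operatorname{Ent}(\mu_+)-\tfrac K8W^2.$$

*Proof.* Suppose that this fails for pairs $\mu_j\pm\varepsilon_j\sigma_j$ with $\|\sigma_j\|=1$ and $\varepsilon_j\downarrow0$. We have $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ on $[-1,1]$. So every midpoint $\nu$ of the $j$-th pair satisfies
$$\operatorname{Ent}(\nu)-\operatorname{Ent}(\mu_j)>\frac{\varepsilon_j^2}2\left(\chi^2_{\mu_j}(\sigma_j)-K\right).\tag{3}$$
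Taking $\nu=\mu_j$ gives $\chi^2_{\mu_j}(\sigma_j)<K$. Pass to a subsequence with $\mu_j\to\mu$ and $\sigma_j\to\sigma$. Then $\|\sigma\|=1$, $\sigma$ vanishes wherever $\mu$ does, and $\chi^2_\mu(\sigma)\le K$.

**Step 1: Available midpoints.** The unit ball of $\|\cdot\|$ is the convex hull of the vectors $\partial e$. Let $f$ be a 1-Lipschitz function exposing the face whose relative interior contains $\sigma$. Then $\sigma=\partial J$, where $|J|=1$ and $J$ is positive exactly on the tight edges of $f$.

Let $\eta=\sum c_e\,\partial e$ be a combination of tight edges with $\sum c_e=0$. The norm is a maximum of finitely many linear forms. Those equal to $1$ at $\sigma$ equal $1$ at every tight $\partial e$, so they vanish on $\eta$. The others stay below $1$ near $\sigma$. Hence, for some fixed $\theta>0$, we have $\|\sigma_j\pm\theta\eta\|=1$ for all large $j$.

Suppose also that $\mu>0$ wherever $\eta<0$. For large $j$, the measure $\nu_j=\mu_j+\varepsilon_j\theta\eta$ is then a midpoint, and it is positive on the support of $\eta$. By convexity, $\operatorname{Ent}(\nu_j)-\operatorname{Ent}(\mu_j)\le\varepsilon_j\theta\,\eta(\log(\nu_j/\mathsf m))$. Together with (3), this gives
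$$\liminf_j\ \eta\big(\log(\nu_j/\mathsf m)\big)\ge0.\tag{4}$$

**Step 2: Positivity on cells.** Suppose that $z$ lies in a cell and $\mu(z)=0$. Take a maximal directed tight path through $z$, running from $x$ to $y$. No tight edge enters $x$ or leaves $y$, so $\sigma(x)<0<\sigma(y)$. Hence $\mu(x),\mu(y)>0$. With $s=d(x,z)/d(x,y)$, the vector $\eta=\delta_z-(1-s)\delta_x-s\delta_y$ meets the conditions of Step 1. But $\nu_j(z)\to0$, contradicting (4).

**Step 3: The exponential form.** We may now apply (4) to $\eta=\pm(\partial e-\partial e')$ for any tight $e,e'$. It follows that $\log(\mu/\mathsf m)$ has the same increment $\lambda$ along all tight edges. Lemma A.1 gives $1\le v^*K<1$, a contradiction. ∎

We finish with a local-to-global argument in the spirit of [19]. Let $W=W_1(\mu_0,\mu_1)$ and $N\ge2W/\varepsilon_0$. Among chains $\nu_0=\mu_0,\dots,\nu_N=\mu_1$ with consecutive distances $W/N$, choose one minimizing $\sum_i\operatorname{Ent}(\nu_i)$. The triangle inequality forces $W_1(\nu_{i-1},\nu_{i+1})=2W/N$, and $\nu_i$ minimizes entropy among midpoints of its neighbours. Lemma A.2 gives
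$$\operatorname{Ent}(\nu_{i-1})-2\operatorname{Ent}(\nu_i)+\operatorname{Ent}(\nu_{i+1})\ge KW^2/N^2.$$
Hence (1) holds at the times $i/N$.

The piecewise linear interpolations of these chains are geodesics. By Arzelà–Ascoli, a subsequence converges uniformly as $N\to\infty$, and the limit is a geodesic satisfying (1). Thus $\kappa\ge K$ for every $K<1/v^*$. ∎

## B Proof of Theorem 3.5

Fix a needle with measure $\mu$ and variance $v$. Call a flow $J$ *balanced* if it is positive exactly on the tight edges of $A$, and if for tight paths $x\to u\to y$ in $A$ the number $J(x,u)J(u,y)/\mu(u)$ depends only on $(x,y)$.

**Lemma B.1.** *If $K>0$ and $\chi^2_\mu(\partial J)\ge K|J|^2$ for all balanced flows, then $v\le1/K$.*

*Proof.* Add $\delta>0$ to the flow in (2) on every tight edge of $A$, and let $\sigma_\delta$ be its new boundary. All flows on these edges with boundary $\sigma_\delta$ have mass $\sigma_\delta(f)$, so they form a compact set. Minimize $\sum J(x,y)\log(J(x,y)/\mu(x))$ over this set.

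The minimizer is positive, because a positive competitor exists and $t\log t$ has slope $-\infty$ at $0$. Rerouting mass from $x\to u\to y$ to $x\to u'\to y$ shows that it is balanced. Thus $\chi^2_\mu(\sigma_\delta)\ge K\sigma_\delta(f)^2$. Letting $\delta\to0$ gives $v\ge Kv^2$. ∎

Suppose that $J$ is balanced and that $x\to u\to y$ and $x\to u'\to y$ are tight paths in $A$ with $\mathsf m(x)\mathsf m(y)=\mathsf m(u)\mathsf m(u')$. Then $\mu(x)\mu(y)=\mu(u)\mu(u')$, and so
$$\frac{J(x,u)J(x,u')}{\mu(x)}\cdot\frac{J(u,y)J(u',y)}{\mu(y)}=\left(\frac{J(x,u)J(u,y)}{\mu(u)}\right)^2.\tag{5}$$

**Products.** Take a needle in $G_1\square G_2$, and split a balanced flow by direction as $J=J_1+J_2$. Expand $\sum_z\partial J_1(z)\,\partial J_2(z)/\mu(z)$ over pairs of tight edges, one in each direction, that meet at $z$.

A term is negative only if its two edges form a tight path. The product square spanned by that path consists of two tight paths. By (5) and the arithmetic–geometric mean inequality, the four corners of this square contribute a non-negative total. Each pair of edges determines its square, so the whole sum is non-negative. Therefore
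$$\chi^2_\mu(\partial J)\ge\chi^2_\mu(\partial J_1)+\chi^2_\mu(\partial J_2).$$

Apply Lemma A.1 in each fibre and sum using Cauchy–Schwarz. This gives $|J_i|^2\le v^*(G_i)\,\chi^2_\mu(\partial J_i)$, and hence $|J|^2\le(v^*(G_1)+v^*(G_2))\,\chi^2_\mu(\partial J)$. Lemma B.1 and Theorem 3.3 yield the first claim.

**Powers.** If $(f,A,\lambda)$ is a needle of $G$, then $(\sum_if(x_i),A^k,\lambda)$ is a needle of $G^{\square k}$. Indeed, its measure is $\mu^{\otimes k}$, and averaging a non-decreasing function over all coordinates but one gives a non-decreasing function. Its variance is $kv$, which proves the reverse inequality for powers. ∎

## C Proof of Theorem 3.6

Let $S$ be the generating set. Fix a needle and a balanced flow with $|J|=1$, and write $\chi^2=\chi^2_\mu(\partial J)$. By Lemma B.1 it suffices to show $\chi^2\ge2^{-12}/k$. We may assume $\chi\le1$. In this appendix $\|\cdot\|$ is the Euclidean norm on $\mathbb R^S$.

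**Step 1: A sum of squares.** For $x\in A$ and $s\in S$, put
$$a_x(s)=J(x,x+s)/\mu(x),\qquad b_x(s)=J(x+s,x)/\mu(x).$$
Set both to zero off $A$, and write $|a_x|,|b_x|$ for their sums over $S$. The supports of $a_x$ and $b_x$ are disjoint, since $f(x+s)-f(x)$ equals $1$ on the first and $-1$ on the second.

For a triple $(x,s,t)$, let $u=x+s$ and $y=x+s+t$, and define
$$P=\mu(x)a_x(s)a_x(t),\qquad Q=\mu(y)b_y(s)b_y(t),\qquad R=\mu(u)b_u(s)a_u(t).$$
If $x\to u\to y$ is a tight path in $A$, so is $x\to x+t\to y$, and (5) gives $R=\sqrt{PQ}$. Otherwise $R=PQ=0$. In particular $R$ is symmetric in $s$ and $t$. Summing over all triples,
$$\chi^2=\sum_x\mu(x)(|a_x|-|b_x|)^2=\sum P+\sum Q-2\sum R=\sum(\sqrt P-\sqrt Q)^2.$$
Jensen's inequality gives $\sum P,\sum Q\ge1$, so $\sum R\ge1/2$.

**Step 2: The two midpoints of a square are alike.** Sample $(X,s,t)$ with probability proportional to $R$. Put $U=X+s$, $U'=X+t$ and $Y=X+s+t$. Where they make sense, define
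$$\alpha_x=\sqrt{a_x/|a_x|},\qquad\beta_x=\sqrt{b_x/|b_x|},\qquad\phi_x=\alpha_x-\beta_x.$$
Then $\|\phi_U\|^2=2$. Given $U$, the labels $t$ and $s$ have laws $\alpha_U^2$ and $\beta_U^2$ respectively.

We have $P=J(x,u)a_x(t)$ and $R=J(x,u)a_u(t)$. Normalizing two vectors gives $|a_u|\,\|\alpha_x-\alpha_u\|^2\le4\|\sqrt{a_x}-\sqrt{a_u}\|^2$. This and the same argument for $b$ yield
$$\mathbb E\|\alpha_X-\alpha_U\|^2\le8\sum(\sqrt P-\sqrt R)^2,\qquad\mathbb E\|\beta_Y-\beta_U\|^2\le8\sum(\sqrt Q-\sqrt R)^2.$$
Since $R$ lies between $P$ and $Q$, the right-hand sides sum to at most $8\chi^2$. Hence $\mathbb E\|\phi_U-(\alpha_X-\beta_Y)\|^2\le16\chi^2$. By symmetry the same holds for $U'$, so
$$\mathbb E\|\phi_U-\phi_{U'}\|\le8\chi.\tag{6}$$

**Step 3: Random rounding.** We use a random partition of Euclidean space, in the spirit of [7]. Let $\Phi$ be the set of at most $2^k$ values of $\phi_U$. Let $g$ be an independent standard Gaussian vector, and put $\theta=8\sqrt k$. Let $\psi_u\in\Phi$ maximize $\langle\,\cdot\,,\theta\phi_u+g\rangle$, with ties broken by a fixed order. Maximality gives
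$$\tfrac\theta2\|\psi_u-\phi_u\|^2\le\langle\psi_u-\phi_u,g\rangle.$$
Since $\mathbb E\max_{\phi\in\Phi}\langle\phi,g\rangle\le\sqrt{4\log|\Phi|}\le2\sqrt k$, we obtain $\mathbb E\|\psi_U-\phi_U\|^2\le1/2$.

The vector $\phi_U$ equals $\alpha_U$ on the support of $\alpha_U$ and $-\beta_U$ on that of $\beta_U$. The conditional laws of $t$ and $s$ therefore give
$$\mathbb P(\psi_U(t)\le0)+\mathbb P(\psi_U(s)>0)\le\mathbb E\|\psi_U-\phi_U\|^2\le\tfrac12.$$
Exchanging $s$ and $t$ shows that $\mathbb P(\psi_U(s)>0)=\mathbb P(\psi_{U'}(t)>0)$. By Pinsker's inequality, the laws of $\theta\phi_u+g$ and $\theta\phi_{u'}+g$ are within $\frac\theta2\|\phi_u-\phi_{u'}\|$ in total variation. Conditioning on $(X,s,t)$ and using (6),
$$\tfrac12\le\mathbb P(\psi_U(t)>0)-\mathbb P(\psi_{U'}(t)>0)\le32\sqrt k\,\chi.$$
Thus $\chi^2\ge2^{-12}/k$. ∎

## D Proof of Theorem 4.1

Put $b=\Delta-1$ and $\ell=\log_bn$. With high probability $D=(1+o(1))\ell$ [5], so Corollary 3.4 gives the lower bound.

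For the upper bound, fix $0<\varepsilon<1/10$, and let $r=\lfloor(1-5\varepsilon)\ell\rfloor$ and $j=\lfloor\varepsilon\ell\rfloor$. Let $A$ be the tree formed by a path of length $r$ with a complete $b$-ary tree of depth $j$ rooted at each end. It has $O(n^\varepsilon)$ vertices and diameter $r+2j$.

In the configuration model, exploration from a fixed vertex produces a copy of $A$ with probability $1-O(|A|^2/n)$. Given this copy, consider paths of length at most $r+2j$ that join two of its vertices and have no edge or interior vertex in it. Their expected number is
$$O(|A|^2b^{r+2j}/n)=O(n^{-\varepsilon}).$$
So with high probability there are none. This remains true after conditioning on simplicity, an event of probability bounded away from zero.

Let $f$ be the height function on $A$, rising from $0$ at the leaves of one end tree to $r+2j$ at the leaves of the other. Give all edges outside the tree length $1-\delta$, with $\delta>0$ so small that distances within $A$ are unchanged. Extend $f$ to a 1-Lipschitz function for these lengths. In the original graph, $A$ is then a cell of $f$.

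Take $\lambda=0$. Following a uniform outgoing tight edge from a uniform vertex of one level gives a uniform vertex of the next. So the level averages of any non-decreasing $h$ are non-decreasing, and $\operatorname{Cov}_\mu(f,h)\ge0$. Thus $(f,A,0)$ is a needle.

Each end tree has mass $1/2-o(1)$, so the variance is at least $(1-o(1))r^2/4$. Apply Theorem 3.3 and let $\varepsilon\to0$. ∎

## E Proof of Theorem 4.2

Here $k$ is large and all implied constants are absolute. By Cheeger's inequality, edge expansion, the Laplacian spectral gap and $1-\lambda_2$ are bounded below simultaneously on bounded-degree graphs. Cubic expanders exist in every large even order [4], and bounded-degree expanders have logarithmic diameter.

### E.1 Construction

**An expander over $\mathbb F_2^k$.** Let $Y$ be a cubic expander on $8k$ vertices. Choose vectors $a_y\in\mathbb F_2^k$ such that, for every $\xi\ne0$, the set $Y_\xi=\{y:\xi\cdot a_y=1\}$ has size at least $|Y|/4$. By Hoeffding's inequality, a random choice fails with probability at most $2^ke^{-k}<1$.

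Define a graph $F$ on $\mathbb F_2^k\times Y$ by joining $(x,y)$ to $(x,y')$ when $y\sim y'$, and to $(x+a_y,y)$ when $a_y\ne0$. This is a replacement product [16], of degree at most $4$.

On functions $(-1)^{\xi\cdot x}g(y)$, its Laplacian acts as $\mathcal L_Y+2\cdot\mathbf 1_{Y_\xi}$, where $\mathcal L_Y$ is the Laplacian of $Y$. Split $g=\bar g+g_0$ into its constant and mean-zero parts. Then $\|g_0\|_2^2=O(\langle g,\mathcal L_Yg\rangle)$, and for $\xi\ne0$ we have $\frac12\|\bar g\|_2\le\|g\mathbf 1_{Y_\xi}\|_2+\|g_0\|_2$. Hence $F$ is an expander.

**The base.** Put $h=\lceil\log_28k\rceil$, $L=2h+1$ and $q=2\cdot5^6$. Let $S$ consist of the non-zero vectors $x+x'$ such that some $(x,y)$ and $(x',y')$ are within distance $2L$ in $F$. By translation invariance,
$$|S|\le8k\cdot5^{2L}\le q^h.$$
Let $B$ be the Cayley graph of $\mathbb F_2^k$ with generating set $S$. It is connected because $F$ is.

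**The core.** Form a graph $\mathcal C$ with one *terminal* vertex for each edge $e$ of $B$. For each endpoint $x$ of $e$, attach a complete $q$-ary tree $T_{x,e}$ of depth $h$ rooted at $e$. Whenever distinct edges $e,e'$ share an endpoint $x$, join a leaf of $T_{x,e}$ to a leaf of $T_{x,e'}$, using no leaf twice.

A path between two terminals with no terminal in its interior stays in the trees of one $x$ and has length at least $L$. Any two edges sharing an endpoint are joined by such a path of length exactly $L$. So for distinct terminals,
$$d_{\mathcal C}(e,e')=L\,(1+d_B(e,e')),\tag{7}$$
where $d_B(e,e')$ is the least distance between their endpoints.

Define a projection $p$ by sending the non-terminal vertices of $T_{x,e}$ to $x$, and each terminal to one of its endpoints. Each fibre has at most $2q^{2h}$ vertices, and (7) gives
$$d_{\mathcal C}(u,u')\le L\,\big(d_B(p(u),p(u'))+2\big).\tag{8}$$

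**The graph $G$.** Let $X$ be a cubic expander on $2^{4L+1}q^{2h}$ vertices, so that $M=F\square X$ is an expander. Fix $y_0\in Y$. Make each $u\in\mathcal C$ the root of a new complete binary tree of depth $4L$. Identify its leaves with vertices $(p(u),y_0,z)$ of $M$, using no vertex twice.

The resulting graph $G$ has $n=2^kk^{O(1)}$ vertices and maximum degree at most $2q+2<10^5$. Extend $p$ to $G$ as the first coordinate on $M$ and as a constant on each binary tree.

### E.2 Expansion

Let $U\subseteq V(G)$ have $b$ boundary edges. Passing to the complement if necessary, assume $|U\cap M|\le|M|/2$. Then $|U\cap M|=O(b)$.

Every vertex of $U\setminus M$ has two children in its binary tree, and all these children are distinct. Each child lies in $U$ or contributes a boundary edge, so $2|U\setminus M|\le|U|+b$. Hence $|U|\le2|U\cap M|+b=O(b)$. Thus $G$ is an expander, and $D=O(k)$.

### E.3 Shortest Paths

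**Lemma E.1.** *Shortest paths of $G$ between vertices of $\mathcal C$ stay in $\mathcal C$. For some absolute integer $C_0\ge2$, every shortest path of length at least $C_0L$ contains a terminal.*

*Proof.* Take a path of length $t$ from $u$ to $u'$ that uses no edge of $\mathcal C$. Collapsing the binary trees and forgetting the $X$-coordinate turns it into a walk of length at most $t$ in $F$. By the definition of $S$,
$$d_B(p(u),p(u'))\le\frac t{2L}+1.\tag{9}$$
If $u,u'$ are distinct vertices of $\mathcal C$, the path crosses the full depth of two binary trees, so $t\ge8L$. Then (8) and (9) give $d_{\mathcal C}(u,u')\le t/2+3L<t$. This proves the first claim.

The graphs $X$ and $Y$ have diameter $O(L)$. So every vertex is within $O(L)$ of a vertex of $\mathcal C$ with the same projection, and (8) gives $d_G(u,u')\le L\,d_B(p(u),p(u'))+O(L)$ for all $u,u'$. By (9), a shortest path using no edge of $\mathcal C$ therefore has length $t\le t/2+O(L)$, that is, $t=O(L)$.

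A shortest path inside $\mathcal C$ that avoids terminals has constant projection, so its length is at most $2L$. By the first claim, any shortest path avoiding terminals consists of at most three pieces of these two kinds. ∎

### E.4 The Variance of a Needle

Let $(f,A,\lambda)$ be a needle of $G$ with variance $v$. We show that $v=O(kL^3)$, and may assume $\sqrt v\ge3C_0L$. Write $\mu(u)=e^{-\Lambda(f(u))}$ on $A$, where $\Lambda$ is affine with slope $-\lambda$. Then
$$|\{u\in A:f(u)=t\}|\le e^{\Lambda(t)}.\tag{10}$$
We write $\mathsf H$ for Shannon entropy, and use $\log k=O(L)$ throughout.

**Step 1: Fixing the levels.** Let $\pi$ be an optimal coupling of the negative and positive parts of $\sigma=(f-\mu(f))\mu$. By (2), it has cost $v$ and is supported on pairs with $f(u')-f(u)=d_G(u,u')$. Its marginals are at most $D\mu$, and its total mass is at most $\sqrt v/2$. Pairs at distance greater than $\sqrt v$ therefore account for at least half the cost, and have mass at least $v/(2D)\ge1/(2D)$.

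For each such pair fix a shortest path. By Lemma E.1, it contains terminals $e$ and $e'$ within $C_0L$ of $u$ and $u'$ respectively. All four vertices lie in $A$.

Condition on the heaviest of the at most $(D+1)^4$ possible quadruples of $f$-values. This gives a random quadruple $(u,e,e',u')$ with fixed heights $t\le s<s'\le t'$, in which the laws of $u$ and $u'$ are at most $k^{O(1)}\mu$. Together with (10), this yields
$$\mathsf H(u)=\Lambda(t)+O(L),\qquad\mathsf H(u')=\Lambda(t')+O(L).$$
Degrees are bounded, so $|\mathsf H(u)-\mathsf H(u')|=O(t'-t)$. Since $t'-t\ge L$, it follows that $\lambda=O(1)$.

**Step 2: Passing to the base.** By (7) and Lemma E.1, $s'-s=L(r+1)$, where $r=d_B(e,e')\ge1$ is deterministic. Choose endpoints $x\in e$ and $x'\in e'$ at distance $r$. Given $x$ there are only $k^{O(1)}$ possibilities for $u$, and likewise for $x'$ and $u'$. Hence
$$\mathsf H(x)\ge\Lambda(s)-O(L),\qquad\mathsf H(x')\ge\Lambda(s')-O(L).\tag{11}$$

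Let $N$ and $N'$ be the supports of $x$ and $x'$. Each vertex of $N$ is an endpoint of a terminal in $A$ of height $s$, and each vertex of $N'$ is an endpoint of one of height $s'$. Since $f$ is 1-Lipschitz, (7) gives $d_B(N,N')=r$. In particular, the laws of $x$ and $x'$ are at $W_1$-distance $r$ in $B$.

Let $x_0,\dots,x_r$ be any path in $B$ from $N$ to $N'$. Choose terminals $e_0\ni x_0$ and $e_{r+1}\ni x_r$ in $A$ of heights $s$ and $s'$, and put $e_i=\{x_{i-1},x_i\}$ for $1\le i\le r$. Consecutive terminals are within distance $L$, while $f$ rises by $L(r+1)$ in total. So each $e_i$ lies in $A$ and has height $s+iL$. By (10), the set $N_i$ of vertices occurring in position $i$ on such paths satisfies
$$|N_i|\le2e^{\Lambda(s+iL)}.$$

**Step 3: Using the curvature of the base.** Take any $W_1$-midpoint of the laws of $x$ and $x'$. Gluing optimal couplings gives a triple $(\tilde x,z,\tilde x')$ in which $z$ has the midpoint law and $d_B(\tilde x,z)+d_B(z,\tilde x')$ has mean $r$. This sum is always at least $r$, so it equals $r$. Hence $z\in N_I$, where $I=d_B(\tilde x,z)$ has mean $r/2$. Since $\Lambda$ is affine and $r\le k$,
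$$\mathsf H(z)\le\mathsf H(I)+\mathbb E\log|N_I|\le\tfrac12\big(\Lambda(s)+\Lambda(s')\big)+O(L).$$

By Theorem 3.6, some midpoint has $\mathsf H(z)\ge\frac12(\mathsf H(x)+\mathsf H(x'))+2^{-16}r^2/k$. Comparing with (11) gives $r^2=O(kL)$. Therefore
$$\sqrt v<t'-t\le L(r+1)+2C_0L=O\big(\sqrt{kL^3}\big).$$
Finally $k=\Theta(\log n)$ and $L=\Theta(\log\log n)$, so Theorem 3.3 completes the proof. ∎

## F Limitations and Open Directions

**(L1) The remaining factor.** We do not know whether any bounded-degree family, expanding or not, has $\kappa\ge c/\log n$. In our construction, two powers of $\log\log n$ come from stretching edges to length $L$, and one comes from the entropy error $O(L)$.

**(L2) Choice of geodesic.** Our lower bounds use the freedom to choose the geodesic in Definition 3.1. They do not assert convexity along the Schrödinger bridges of [18]. Our upper bounds apply to every choice.

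**(L3) Computation.** Theorem 3.3 gives a finite procedure, but the number of cells can be exponential in $n$. The complexity of approximating $\kappa$ within a constant factor is left open.
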